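# Geometric Noisy Max: Optimal regular private selection under smooth priors for ε > log 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far permute-and-flip, the selection mechanism of McKenna and Sheldon, can be improved on real-valued scores of sensitivity $\Delta$. For $\epsilon>\log 2$ and every sufficiently smooth symmetric prior on the scores, we prove an exact lower bound on the average error of all shift-invariant $\epsilon$-differentially private mechanisms. One mechanism attains it for all these priors: report noisy max with geometric noise in steps of $2\Delta$. The required smoothness does not depend on the number of items. For every $\epsilon>0$, we also find the limiting optimality ratio of permute-and-flip on large boxes of scores. With $\rho=\sinh(\epsilon/2)/(\epsilon/2)$, it is $\rho^2$ when the scores are sparse and $\rho$ when they are very dense.

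## 1 Introduction

Permute-and-flip [1] never has larger expected error than the exponential mechanism, and it comes with two optimality theorems. It is Pareto optimal among regular mechanisms, and for $\epsilon\ge\log\frac{3+\sqrt5}{2}$ it minimizes the error averaged over a bounded set of score vectors. Both theorems require the scores to be multiples of $2\Delta$. This excludes even general integer scores of sensitivity one.

McKenna and Sheldon asked which mechanisms are optimal on other domains and under other averages [1, open question 3]. They singled out the average over a continuous box, and the optimality gap of permute-and-flip there [2].

In this work we answer the first question for smooth symmetric priors and $\epsilon>\log2$. The answer is a linear-time mechanism, *geometric noisy max*, which does not need to know the prior. Among shift-invariant private mechanisms, it simultaneously minimizes the expected error, the probability of missing a best item, and every nondecreasing loss that is linear between multiples of $2\Delta$. It is the only regular optimum, up to null sets. Counterexamples show that our condition relating $\epsilon$ to smoothness is asymptotically sharp for both very flat and very steep priors.

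We answer the second question asymptotically, for every $\epsilon$, on sparse and on very dense boxes. On sparse boxes, the best regular mechanism improves on permute-and-flip by a factor of about $1.09$ at $\epsilon=1$, $1.38$ at $\epsilon=2$, and $5.86$ at $\epsilon=5$.

## 2 Preliminaries

### 2.1 Private Selection

**Scores are scaled throughout so that $2\Delta=1$.** The lattice of [1] is then $\mathbb Z^n$. We assume $n\ge2$ and write
$$x=e^{-\epsilon},\qquad b=\frac{x}{1-x}.$$
For $q\in\mathbb R^n$, let $q_*=\max_r q_r$, and let $g_r=g_r(q)=q_*-q_r$ be the *gap* of item $r$. An item is a *leader* if its gap is zero, and is *trailing* otherwise.

A mechanism $M$ is given by measurable probabilities $M_r(q)=\Pr[M(q)=r]$. Its error $\mathcal E(M,q)$ is the gap of the item it returns. It is *private* if $M_r(q)\ge xM_r(q')$ whenever $\|q-q'\|_\infty\le\frac12$.

**Definition 1 (Regularity [1]).** A mechanism is *regular* if it has three properties.

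- *Symmetry:* relabelling the scores relabels the output.
- *Shift-invariance:* $M_r(q+c\mathbf 1)=M_r(q)$ for all real $c$.
- *Monotonicity:* $M_r$ is nondecreasing in $q_r$ and nonincreasing in the other scores.

For a shift-invariant private mechanism, the privacy inequality holds whenever the entries of $q-q'$ lie in an interval of length one. In particular, the *slack* is nonnegative:
$$\sigma_r(q):=M_r(q)-xM_r(q+e_r)\ge0. \tag{1}$$
Conversely, a regular mechanism satisfying (1) is private [1, Proposition 2].

### 2.2 Permute-and-Flip

The mechanism $M^{PF}$ visits the items in uniformly random order and stops at item $r$ with probability $x^{g_r}$. Equivalently, it adds independent exponential noise of rate $\epsilon$ to the scores and returns the maximizer [3, Theorem 5].

## 3 Geometric Noisy Max Mechanism

> **Algorithm 1: $M^G(q)$.**
> Draw independent $Z_1,\dots,Z_n\in\{0,1,2,\dots\}$ with $\Pr[Z_r\ge j]=x^j$.
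> Return a uniformly random maximizer of $q_r+Z_r$.

In the original units the noise is $2\Delta Z_r$. The scores are not rounded.

**Theorem 1.** *$M^G$ is regular and private, and its slack $\sigma_r(q)$ is zero whenever $r$ is trailing.*

All proofs are in the appendix.

### 3.1 Derivation

To spend little probability on trailing items, we want (1) to be tight for all of them. On $\mathbb Z^n$ this is the recurrence of [1]: raise a trailing item until it ties the leader, and repeat until all items are tied. Permute-and-flip extends this to real scores by shortening the last step so that it lands on a tie.

If we keep the full step, the raised item overtakes the leader. The recurrence then has cycles and no base case. Theorem 1 says that geometric noise solves it.

The two mechanisms agree on $\mathbb Z^n$. An exponential variable is a geometric variable plus an independent fractional part, and on $\mathbb Z^n$ that part only breaks ties.

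## 4 Comparison with Permute-and-Flip

For two items with a non-integer gap $g$, the probabilities of returning the trailing item are
$$f_G(g)=\frac{x^{\lceil g\rceil}}{1+x},\qquad f_{PF}(g)=\frac{x^g}{2}. \tag{2}$$
Neither is always smaller, so we compare averages.

For a positive integer $k$, let $R(M)$ be the expected error when $q$ is uniform on $\{q\in[-k,0]^n:q_*=0\}$. Thus the leader is uniformly random, and the other gaps are independent and uniform on $[0,k]$. Let $R^*$ be the infimum of $R(M)$ over regular private mechanisms.

**Theorem 2.** *Fix $\epsilon>0$, put $\rho=\sinh(\epsilon/2)/(\epsilon/2)$, and let $k\to\infty$.*

*(a) If $n/k\to0$, then*
$$R^*\sim R(M^G)\sim\frac{n-1}{2k\rho^2\epsilon^2},\qquad R(M^{PF})\sim\frac{n-1}{2k\epsilon^2}.$$

*(b) If $n/k^2\to\infty$, then $R^*\to1/(\rho\epsilon)$ and $R(M^{PF})\to1/\epsilon$.*

The optimality ratio of permute-and-flip is therefore unbounded as $\epsilon$ grows, although on the lattice it equals one for large $\epsilon$. The optimum in (b) is approached by a different mechanism, tuned to $n/k$.

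## 5 Optimality of Geometric Noisy Max

We now turn to exact optimality.

**Definition 2 (Smooth prior).** A probability measure $\psi\,d\nu$ on $\mathbb R^n$ is *$\lambda$-smooth* if $\nu$ is a $\sigma$-finite measure invariant under translation by $\mathbb Z^n$, and $\psi>0$ is a symmetric function with
$$|\log\psi(q)-\log\psi(q')|\le\lambda\|q-q'\|_1.$$
We also allow measures on $\mathbb R^n/\mathbb R\mathbf 1$, with $\psi$ shift-invariant.

Taking $\nu$ to be Lebesgue measure covers i.i.d. Laplace or logistic scores of scale $1/\lambda$. It also covers any exchangeable law convolved with such noise. Counting measure on $(\frac12\mathbb Z)^n$ covers integer scores of sensitivity one.

**Definition 3 (Grid loss).** A *grid loss* is a nonnegative, possibly infinite, linear combination of $\mathbb 1\{t>0\}$ and the ramps
$$L_K(t)=\min\{\max\{t-K,0\},1\},\qquad K=0,1,2,\dots$$

Examples are $t$, $\min\{t,K\}$, and the linear interpolation of any nondecreasing sequence starting at zero.

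Our condition on $\epsilon$ and $\lambda$ is
$$\theta:=2xe^\lambda<1\qquad\text{and}\qquad\frac{(1+\lambda)\theta}{1-\theta}<\frac1{1-2x}-b^2. \tag{3}$$
At $\lambda=0$ it says exactly that $\epsilon>\log2$. For each such $\epsilon$ it therefore holds on a nonempty interval $0\le\lambda<\lambda_0(\epsilon)$. For example, $\lambda_0(1)>0.04$, $\lambda_0(2)>0.54$ and $\lambda_0(4)>1.95$. A simple sufficient condition is
$$\epsilon\ge\lambda+\log(2\lambda+4), \tag{4}$$
which makes the left side of the second inequality in (3) at most one, while the right side exceeds one.

**Theorem 3 (Overall Optimality).** *Assume (3). For every $n$, every $\lambda$-smooth prior, every grid loss $L$, and every shift-invariant private mechanism $M$,*
$$\mathbb E\,L(\mathcal E(M,q))\ \ge\ \mathbb E\,L(\mathcal E(M^G,q)).$$
*If $M$ is symmetric, $L\ne0$, and the two sides are equal and finite, then $M=M^G$ for almost every $q$.*

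*Proof (Sketch).* We express the difference of the two sides as an integral of the slacks against a dual function $y$. Since the recurrence has no base case, we construct $y$ as a signed sum over all sequences of two moves. It converges when $2xe^\lambda<1$. The difficulty is positivity, because $y$ tends to zero near a tie. For constant $\psi$, random rounding gives a lower bound proportional to the gap. For smooth $\psi$, pairing the sequences shows that the correction is also proportional to the gap, with a constant independent of $n$. Appendix C gives the full proof.

**Corollary 1 (Pareto Optimality).** *Let $\epsilon>\log2$. If a shift-invariant private mechanism has smaller expected error than $M^G$ at some $q\in\mathbb R^n$, then it has larger expected error somewhere in $q+\mathbb Z^n$.*

The box of Section 4 is not a smooth prior, but its boundary costs little.

**Corollary 2.** *Let $\epsilon>\log2$, and let $0<K<k$ be an integer with $(n-1)/(k-K)<\lambda_0(\epsilon)$. Then*
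$$R^*\le R(M^G)\le R^*+nke^{-\epsilon K}.$$

Thus $M^G$ is optimal up to an exponentially small term even when $n$ is a small constant multiple of $k$.

### 5.1 Sharpness of the Conditions

We first determine the exact range of validity of [1, Theorem 3]. Let $Q_k=\{q\in\mathbb Z^n\cap[-k,0]^n:q_*=0\}$.

**Proposition 1.** *For $n\ge3$ and $k\ge1$, permute-and-flip minimizes $\sum_{q\in Q_k}\mathbb E\,\mathcal E(M,q)$ over regular private mechanisms if and only if $\sum_{t=1}^ke^{-t\epsilon}\le1$. It does so for all $k$ if and only if $\epsilon\ge\log2$.*

**Proposition 2.** *In each case below, some regular private mechanism has smaller expected error than $M^G$ under some $\lambda$-smooth prior:*

*(a) $n\ge3$, $\lambda>0$ and $\epsilon<\log2$, with the prior on the lattice;*

*(b) $n=2$, $\lambda>1$ and $\epsilon<\lambda+\log(2\lambda-2)$.*

Part (a) matches (3) as $\lambda\to0$. Part (b) matches (4) up to an additive $o(1)$ as $\lambda\to\infty$.

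## 6 Related Work

The closest work is [1]. Making the constraints of trailing items tight, and certifying the result by complementary slackness, are its ideas. Its dual solution is built by induction on the number of leaders, which is unavailable off the lattice. Aldà and Simon [4] earlier used linear programming to study the average error of the exponential mechanism.

Damgård et al. [5] use report noisy max with one-sided geometric noise for secure computation. Their noise has step $\Delta$ and ratio $e^{-\epsilon/2}$. On integer scores, with uniform tie-breaking and no further rounding, it reproduces permute-and-flip. Our optimality results require the coarser step $2\Delta$.

Ghosh, Roughgarden and Sundararajan [6] proved that two-sided geometric noise, followed by prior-dependent post-processing, is optimal for one count under every prior. Brenner and Nissim [7] ruled out analogous results for sums and histograms. Theorem 3 restricts the priors, but allows any number of scores and needs no post-processing.

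The constant and the step density in Theorem 2(b) are those of the staircase mechanism of Geng and Viswanath [8]. We turn that density into a selection rule by implicit normalization, as in [9]. The random rounding in Appendix C is the device behind the Lovász extension [10].

## 7 Conclusions and Open Questions

For smooth symmetric priors satisfying (3), geometric noisy max marks the exact limit of improvement over permute-and-flip among shift-invariant mechanisms. Three questions remain.

1. Proposition 2(a) uses a lattice prior. Can the threshold $\log2$ be lowered when $\nu$ is Lebesgue measure?
2. What is the optimum on a box between the ranges of Corollary 2 and Theorem 2(b)?
3. How much can be gained by giving up shift-invariance?

## A Proofs for Section 3: Geometric Noisy Max Mechanism

*Proof of Theorem 1.* Break ties by an independent random priority order. Symmetry and shift-invariance are immediate. With noise and priorities fixed, a winner still wins if its score rises and the others fall. This gives monotonicity.

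Condition on everything except $Z_r$. There is an integer $j$ such that $r$ wins at $q$ exactly when $Z_r\ge j$, and wins at $q+e_r$ exactly when $Z_r\ge j-1$. We have $\Pr[Z_r\ge j]\ge x\Pr[Z_r\ge j-1]$, which proves (1) and hence privacy. If $r$ is trailing, then $j\ge1$ and equality holds. ∎

## B Proofs for Section 4: Comparison with Permute-and-Flip

### B.1 Proof of Theorem 2(a)

**Upper bounds.** A trailing item can win a noisy maximum only by beating the leader. So $R\le\frac{n-1}{k}\int_0^\infty gf(g)\,dg$ for both mechanisms, with $f$ from (2). The integrals are
$$\int_0^\infty gf_G=\frac{x}{2(1-x)^2}=\frac1{2\rho^2\epsilon^2},\qquad\int_0^\infty gf_{PF}=\frac1{2\epsilon^2}.$$

**Lower bounds.** Fix an integer $K\ge1$. The event that exactly one trailing gap is at most $K$, and that it lies in $dg$, has probability $(1-o(1))\frac{n-1}k\,dg$. Call the leader item 1 and this runner-up item 2, and fix all other gaps.

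For a regular private $M$, let $f(g)$ be the probability of not returning the leader. The expected error is at least $gf(g)$. For $0<g\le K-1$, privacy gives $f(g+1)\ge xf(g)$.

For $0<g<1$, raise item 2 by $1$ and items $3,\dots,n$ by $1-g$. Now item 2 leads, item 1 has gap $1-g$, and the other gaps are unchanged. Privacy and symmetry give $f(g)\ge x(1-f(1-g))$. Since
$$\sum_{j\ge0}x^j(g+j)=\frac{g+x(1-g)}{(1-x)^2},$$
we obtain
$$\int_0^Kgf(g)\,dg\ge\int_0^1\frac{g\,[f(g)+xf(1-g)]}{(1-x)^2}\,dg-\delta_K\ge\frac{x}{2(1-x)^2}-\delta_K,$$
where $\delta_K=\sum_{j\ge K}(j+1)x^j$. Let $k\to\infty$ and then $K\to\infty$.

For permute-and-flip, use instead $f\ge f_{PF}$. This holds because the leader loses whenever item 2 beats it. ∎

### B.2 Proof of Theorem 2(b)

**Lower bound.** Let $M$ be regular and private, and let $N$ count the items with gap at most $\frac12$. Exchanging the score of such an item $r$ with that of the leader $s$ shows that $M_r(q)\ge xM_s(q)$. Hence $M_s(q)\le1/(xN)$. Since $N\to\infty$ in probability, the leader is returned with probability $o(1)$, uniformly in $M$.

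Condition on returning a trailing item. The error then has a density $p$ on $(0,k]$. Varying only that item's score shows that $p(g)\ge xp(g')$ whenever $|g-g'|\le1$. Split the error into its integer part $J$ and fractional part $U$.

Given $U$, successive probabilities of $J$ have ratio at least $x$. So $J$ stochastically dominates $Z_1$ conditioned on $Z_1<k$, and $\mathbb EJ\ge b-o(1)$.

The density of $U$ lies between $c$ and $c/x$ for some $c>0$. With $\gamma=\sqrt x/(1+\sqrt x)$, this gives
$$\mathbb EU-\gamma\ge\frac c2\left[(1-\gamma)^2-\frac{\gamma^2}{x}\right]=0.$$
Hence $\liminf R^*\ge b+\gamma=\sqrt x/(1-x)=1/(\rho\epsilon)$.

For permute-and-flip, the probability of a trailing item $r$ is $x^{g_r}$ times a function of the other scores. So $p(g)\propto x^g$, and $R(M^{PF})\to1/\epsilon$.

**Upper bound.** Let $w>0$ be continuous and strictly increasing, with $w(t+1)=w(t)/x$ and $\int_0^\infty w(-g)\,dg=1$. Define
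$$M_r(q)=\frac kn\,w(q_r-\tau),$$
where $\tau=\tau(q)$ makes the probabilities sum to one. The function $\tau$ is symmetric, nondecreasing in each score, and commutes with shifts. Raising one score therefore lowers all other probabilities and raises its own. So $M$ is regular. It also satisfies (1), since $\tau(q+e_r)\ge\tau(q)$.

Fix $\eta>0$. The sum $\frac kn\sum_rw(\eta-g_r)$ has variance $O(k/n)$, and its mean tends to $\int_0^\infty w(\eta-g)\,dg>1$. By Chebyshev's inequality, $\tau\ge-\eta$ except with probability $O(k/n)=o(1/k)$. The error never exceeds $k$, so
$$\limsup R(M)\le\int_0^\infty g\,w(\eta-g)\,dg.$$
Let $\eta\to0$. Then let $w(-g)$ approach the density proportional to $x^{\lceil g-\gamma\rceil}$, whose mean is $b+\gamma$. ∎

## C Proofs for Section 5: Optimality of Geometric Noisy Max

We first construct the dual function and prove that it is positive. We then deduce Theorem 3 and its corollaries, and finish with the counterexamples.

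### C.1 Constructing the Dual Function

A *state* is a pair $\alpha=(q,r)$. We call $r$ the marked item and put $g(\alpha)=g_r(q)$. States that differ by a relabelling are identified, so all functions of states are symmetric. Define two moves and an operator:
$$A(q,r)=(q-e_r,r),\qquad B(q,r)=(q-e_s,s),\qquad TF=F\circ A-F\circ B,$$
where $s$ is any leader of $q$. The choice of $s$ does not matter. Note that $TF(\alpha)=0$ when $g(\alpha)=0$.

Assume $\theta<1$. Let $F(q,r)=\psi(q)L(g_r)$, where $L$ is a ramp or $\mathbb 1\{t>0\}$. Set
$$y=\sum_{i\ge0}x^iT^iF,\qquad v(q)=x\,y(q-e_s,s).$$

**Lemma 1.** *For every shift-invariant $M$, with slack $\sigma$,*
$$\mathbb E L(\mathcal E(M,q))-\mathbb E L(\mathcal E(M^G,q))=\sum_r\int_{\{g_r>0\}}y(q,r)\,\sigma_r(q)\,d\nu. \tag{5}$$

*Proof.* The quantity $T^iF(q,r)$ is a signed sum of $2^i$ values of $F$, each at $\ell_1$-distance $i$ from $q$. So the series converges, and $|y|\le\psi/(1-\theta)$. It vanishes at leaders and satisfies $y=F+xTy$. That is,
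$$F(q,r)=y(q,r)-x\,y(q-e_r,r)+v(q). \tag{6}$$
Multiply by $M_r(q)$, sum over $r$, and integrate. All terms are integrable, and translation invariance of $\nu$ gives
$$\mathbb E L(\mathcal E(M,q))=\int v\,d\nu+\sum_r\int y(q,r)\sigma_r(q)\,d\nu.$$
For $M^G$ the last sum vanishes, by Theorem 1. ∎

Iterating (6) gives, for trailing $r$,
$$y(q,r)=\sum_{t\ge0}x^t\big[F(q-te_r,r)-v(q-te_r)\big]. \tag{7}$$
If the leader $s$ still leads in $q-e_s$, then $v(q)=0$. Otherwise (7) gives
$$v(q)=\sum_{t\ge1}x^t\big[F(q-te_s,s)-v(q-te_s)\big]. \tag{8}$$
We will also use
$$\sum_{t\ge1}x^t\psi(q-te_s)\le\kappa\,\psi(q),\qquad\kappa:=\frac{\theta}{2-\theta}<1. \tag{9}$$

### C.2 Positivity

Let $\chi(\alpha)=\min\{g(\alpha),1\}$. We first treat constant weights.

**Lemma 2.** *If $x<\frac12$, then $Y:=\sum_{i\ge0}x^iT^i\chi$ satisfies $Y\ge(1-b^2)\chi$.*

*Proof.* First work on $\mathbb Z^n$. Consider a function that vanishes when the marked item leads, and otherwise has a value $f_m$ depending only on the number $m$ of leaders. Put $f_0=0$. Then $T$ produces another such function, with values $f_m-f_{m-1}$.

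The function $\chi$ has this form, so $Y$ does too. The equation $Y=\chi+xTY$ becomes
$$Y_m=1+b-bY_{m-1},\qquad Y_0=0.$$
Since $b<1$, induction gives $1-b^2\le Y_m\le1+b$ for $m\ge1$. This proves the claim on $\mathbb Z^n$.

For real $q$, we have
$$\chi(q,r)=\int_0^1\chi(\lfloor q+u\mathbf 1\rfloor,r)\,du.$$
Rounding commutes with both moves, because a leader of $q$ remains a leader after rounding. So the same integral formula holds for each $T^i\chi$ and for $Y$. Integrating the lattice bound completes the proof. ∎

Let $D((q,r),(q',r'))$ be the least $\ell_1$-distance from $q$ to a relabelling of $q'$ that sends $r'$ to $r$. The function $\chi$ is 1-Lipschitz for $D$, since $g_r=\max_s(q_s-q_r)$.

**Lemma 3.** *The moves have the following properties.*

*(i) Neither $A$ nor $B$ increases the distance between two states.*

*(ii) $D(A\alpha,B\alpha)\le2g(\alpha)$.*

*(iii) If $g(\alpha)\le1$, any $i$ moves take $\alpha$ to a state within distance $i$ of $\alpha$.*

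*Proof.* (i) This is clear for $A$. For $B$, matching the coordinates in sorted order minimizes the $\ell_1$-distance over all relabellings. This matching pairs two leaders, and lowering both preserves its cost.

(ii) Exchange the labels $r$ and $s$ in $B\alpha$. The result differs from $A\alpha$ by $g(\alpha)$ in two coordinates.

(iii) Let $\alpha=(q,r)$ end at $(q',r')$. Then $q'\le q$, and the coordinate sums differ by $i$. If $r'=r$, we are done.

Otherwise $r'$ was lowered at least once, so $q'_{r'}\le q_*-1\le q_r$. It was a leader when it became marked, so $q'_r\le q_{r'}$. After exchanging its coordinates $r$ and $r'$, the vector $q'$ is therefore still below $q$. Its distance from $q$ is $i$. ∎

**Lemma 4.** *Under (3), $y(q,r)>0$ whenever $r$ is trailing.*

*Proof.* **Part 1: $L=L_K$.** Write $\alpha=(q,r)$ and $g=g(\alpha)$.

**Case 1: $0<g\le1$.** After a move $B$, the marked gap is at most one. A move $A$ increases it by at most one. So any sequence of $K$ moves containing $B$ ends where $F=0$. At every state, therefore,
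$$T^KF=F\circ A^K=\omega\chi,\qquad\text{where }\omega(q,r)=\psi(q-Ke_r).$$
Since $g\le1$, we also have $T^iF(\alpha)=0$ for $i<K$. Hence
$$y(\alpha)=x^K\sum_{i\ge0}x^iT^i(\omega\chi)(\alpha).$$

We compare $T^i(\omega\chi)(\alpha)$ with $\omega(\alpha)T^i\chi(\alpha)$. They agree for $i=0$. For $i\ge1$, pair the sequences of $i$ moves that differ only in their first move. The two sequences in a pair have opposite signs. By Lemma 3, their endpoints $\alpha',\alpha''$ are within $2g$ of each other and within $i$ of $\alpha$.

Up to sign, the pair contributes to the difference
$$\big(\omega(\alpha')-\omega(\alpha)\big)\big(\chi(\alpha')-\chi(\alpha'')\big)+\big(\omega(\alpha')-\omega(\alpha'')\big)\chi(\alpha'').$$
Because $\log\omega$ is $\lambda$-Lipschitz for $D$, this has absolute value at most
$$2g\,\omega(\alpha)\big[(e^{\lambda i}-1)+\lambda e^{\lambda i}\big].$$
There are $2^{i-1}$ pairs. Summing over $i$ and using Lemma 2,
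$$\frac{y(\alpha)}{x^K\omega(\alpha)g}\ge1-b^2-\sum_{i\ge1}(2x)^i\big[(1+\lambda)e^{\lambda i}-1\big]=\frac1{1-2x}-b^2-\frac{(1+\lambda)\theta}{1-\theta}.$$
This is positive by (3). It follows that $v\ge0$ everywhere, since $v$ evaluates $y$ at a gap of at most one.

**Case 2: $1<g\le K+1$.** Here $F(q+e_r,r)=0$, so (6) gives
$$x\,y(q,r)=y(q+e_r,r)+v(q+e_r).$$
Positivity follows by induction on $\lceil g\rceil$.

**Case 3: $g>K+1$.** Since $v\ge0$, (8) and (9) give $v\le\kappa\psi$ everywhere. In (7) we have $F=\psi$ in every term, so every term is positive.

**Part 2: $L=\mathbb 1\{t>0\}$.** The function $u=1-v/\psi$ is bounded. By (8) and (9), it satisfies $u=1-Cu$ for a positive linear operator $C$ of supremum norm at most $\kappa$. Thus
$$u=\sum_{j\ge0}C^{2j}(1-C1)\ge1-\kappa.$$
So $v<\psi$, and again every term of (7) is positive. ∎

### C.3 Proofs of Theorem 3 and Its Corollaries

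*Proof of Theorem 3.* For a ramp or the indicator, the inequality follows from (1), (5) and Lemma 4. Monotone convergence extends it to all grid losses.

Finite equality for a nonzero grid loss forces equality for one of its components. Then $\sigma_r(q)=0$ for almost every $q$ at which $r$ trails.

Put $d=M-M^G$ and $\|d\|=\sum_r\int\psi|d_r|\,d\nu$. By symmetry, all leaders have the same $d_r$. Since $\sum_rd_r=0$, the leaders account for at most half of $\sum_r|d_r|$. Therefore
$$\|d\|\le2\sum_r\int_{\{g_r>0\}}\psi(q)\,x\,|d_r(q+e_r)|\,d\nu\le\theta\|d\|.$$
As $\theta<1$, we conclude that $d=0$ almost everywhere. ∎

*Proof of Corollary 1.* Apply Theorem 3 with $L(t)=t$, counting measure on $q+\mathbb Z^n$, and $\psi\propto e^{-\lambda\|\cdot\|_1}$ for some $0<\lambda<\lambda_0(\epsilon)$. The expected error of $M^G$ is at most $\mathbb E\max_rZ_r<\infty$. ∎

*Proof of Corollary 2.* We map a smooth prior onto the box. Let
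$$h(t)=\exp\Big(-\frac{\max\{t-K,0\}}{k-K}\Big),\qquad\varphi(t)=\int_0^th,\qquad\Phi(q)_r=q_*-\varphi(g_r).$$
On $\mathbb R^n/\mathbb R\mathbf 1$ with Lebesgue measure, take $\psi\propto\prod_rh(g_r)$. Moving one score changes at most $n-1$ gaps at a time, so this prior is $\frac{n-1}{k-K}$-smooth. Its trailing gaps are independent with density $h/k$. Thus $\Phi$ sends it to the uniform law on the box, up to a shift.

Since $0\le\varphi'\le1$, the map $\Phi$ is coordinatewise nondecreasing. It also commutes with shifts, so
$$\Phi(q)\le\Phi(q')\le\Phi(q)+\mathbf 1\quad\text{whenever}\quad q\le q'\le q+\mathbf 1.$$
Hence $M\circ\Phi$ is shift-invariant and private whenever $M$ is. As $\varphi(t)\ge\min\{t,K\}$, Theorem 3 gives
$$R(M)\ge\mathbb E_\psi\min\{\mathcal E(M\circ\Phi,q),K\}\ge\mathbb E_\psi\min\{\mathcal E(M^G,q),K\}.$$

Now run $M^G$ on $q$ and on $\Phi(q)$ with the same randomness. The map $\Phi$ fixes gaps up to $K$ and keeps the others above $K$. If all $Z_r\le K$, both runs therefore return the same item, with the same gap of at most $K$. The opposite event has probability at most $nx^K$ and costs at most $k$ on the box. ∎

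### C.4 Proofs for Sharpness

*Proof of Proposition 1.* Put $\beta=\sum_{t=1}^kx^t$ and $S=\sum_{t=1}^ktx^t$. Define
$$v_1=0,\qquad v_{m+1}=S-\beta v_m,\qquad y_{j,m}=\sum_{t=j}^kx^{t-j}(t-v_m).$$
Then $j-v_m=y_{j,m}-xy_{j+1,m}$ for $1\le j\le k$, and $v_{m+1}=xy_{1,m}$. Let $m(q)$ count the leaders of $q$. Comparing the coefficient of each $M_r(q)$, and using $\sum_rM_r=1$, gives
$$\sum_{q\in Q_k}\mathbb E\,\mathcal E(M,q)=\sum_{q\in Q_k}v_{m(q)}+\sum_{q\in Q_k}\ \sum_{r:g_r>0}y_{g_r,m(q)}\,\sigma_r(q). \tag{10}$$
The last term vanishes for permute-and-flip.

**Case 1: $\beta\le1$.** By induction, $0\le v_m\le S\le S/\beta$. The mean of $t$ on $\{j,\dots,k\}$ with weights $x^t$ is at least $S/\beta$. So every $y_{j,m}\ge0$, and permute-and-flip is optimal.

**Case 2: $\beta>1$.** Now $y_{1,2}=S(1-\beta)/x<0$. On $\mathbb Z^n$, let $\xi(q)=x^{\sum_rg_r}$. For trailing $r$, set
$$d_r(q)=\begin{cases}-(n-2)\xi(q)/2&m(q)=1,\\ \xi(q)&m(q)=2,\\0&m(q)\ge3.\end{cases}$$
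Give the leaders equal values so that $\sum_rd_r=0$, and let $M=M^G+\delta d$ with $\delta>0$. Substitution shows that, for trailing $r$,
$$\sigma_r(q)=\delta\,\xi(q)\,\mathbb 1\{g_r=1,\ m(q)=2\}.$$
By (10), $M$ has smaller total error than permute-and-flip. It remains to check the other constraints.

Let $c=(1-x)^n/n$. For $r\ne s$, consider the event that $Z_r=g_r$, $Z_s=g_s$, all other noise is zero, and $r$ has top priority. On this event $r$ wins at $q$ but not at $q+e_s$. Hence
$$M^G_r(q)-M^G_r(q+e_s)\ge c\,\xi(q).$$
For a leader $s$, memorylessness shows that the slack of $M^G$ is $\Pr[Z_s=0,\ s\text{ wins}]\ge c$.

We also have $|d_r|\le n^2\xi$, $\xi\le1$, and $\xi(q+e_s)\le\xi(q)/x$. So for small $\delta$, depending only on $n$ and $x$, the mechanism $M$ is nonnegative and monotone and satisfies (1) on $\mathbb Z^n$. It is also symmetric and invariant under integer shifts.

Extend it to real $q$ by $\int_0^1M(\lfloor q+u\mathbf 1\rfloor)\,du$. The extension inherits symmetry, monotonicity and (1). It is shift-invariant because the integrand has period one in $u$. So it is regular and private.

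Finally, $\beta$ increases to $b$ as $k\to\infty$, and $b\le1$ exactly when $\epsilon\ge\log2$. ∎

*Proof of Proposition 2.* **Part (a).** Use the mechanism just constructed. The sum $\sum_q\sum_rg_rd_r(q)$ over lattice vectors with $q_*=0$ converges absolutely. It is negative, by (10) with $k\to\infty$, since $b>1$.

By dominated convergence, the sum stays negative under the weight $\psi(q)\propto\exp(-\lambda'\max_rg_r)$ for small $\lambda'\in(0,\lambda]$. This weight defines a $\lambda$-smooth prior on the lattice modulo shifts.

**Part (b).** For small $\eta>0$, return the trailing item at gap $g$ with probability
$$f(g)=\begin{cases}1/2&0\le g\le\eta,\\ x/(1+x)&\eta<g<1-\eta,\\ x/2&1-\eta\le g\le1,\end{cases}\qquad f(g+1)=xf(g).$$
This mechanism is regular. Condition (1) is tight for gaps of at least one. For gaps in $(0,1)$ it reads $f(g)\ge x(1-f(1-g))$, which holds on each of the three pieces. For a leader it reads $f\le1/(1+x)$, which also holds.

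Give the gap a density proportional to $\psi(t)=e^{-\lambda|t-1+\eta|}$. This is a $\lambda$-smooth prior. Put $H(t)=t\psi(t)$. By (2), the expected error minus that of $M^G$ is a positive multiple of
$$\int_0^\eta\Big(H(g)+\sum_{j\ge1}x^j\big[H(j+g)-H(j-g)\big]\Big)\,dg.$$
For $t>1-\eta$ we have $H'(t)=(1-\lambda t)\psi(t)$, so the terms with $j\ge2$ are negative. As $\eta\to0$, the other two terms, divided by $g$, tend uniformly to
$$e^{-\lambda}-2x(\lambda-1).$$
This is negative exactly when $\epsilon<\lambda+\log(2\lambda-2)$. ∎
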